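# Optimal Certification Noise with Competing Sellers and Loss-Averse Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which certification test maximizes the profit of $n$ Bertrand sellers with i.i.d. qualities, among all tests applied independently to each seller. If the prior is atomless and buyers are loss averse to any positive degree, every optimal test reveals quality exactly on the best $1/n$ of its outcomes and on no others. For rank-dependent buyers, including Kőszegi–Rabin buyers, we obtain the unique optimal test in closed form. Expressed in quality percentiles, it is the same for all priors. For buyers whose reference point is expected quality, each outcome of an optimal duopoly test confounds at most two qualities, and the test is unique if the loss coefficient $b$ lies in $(0,1)$. With either reference point and $b>0$, accurate certification is optimal in a duopoly if and only if the lowest quality has probability at least $\max\{1,b\}/2$. These results concern profit before fees. They also describe the best equilibrium for a monopoly certifier who can charge outcome-dependent disclosure fees.

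## 1 Introduction

Certification standards are often written by parties with a stake in sellers' margins. Trade associations grade their members' products, platforms rate the merchants who pay them, and rating agencies are hired by issuers. Such a designer chooses where a test errs as well as how often. A top grade can be a guarantee while a middling grade leaves buyers in doubt.

Shapiro and Vu (2025) show that doubt can be profitable. In their duopoly, a certificate reports the true quality with some probability and a random quality otherwise. This noise hurts sellers when buyers are risk neutral, but it can help when buyers are loss averse. Beyond two types, their result requires strong loss aversion and a prior under which each quality is more than twice as likely as all lower qualities combined. They leave open both a general profit ranking and the certifier's choice of policy.

This raises three questions. Which test would an industry adopt if it could adopt any? When is that test the accurate one? Would a certifier acting in its own interest offer it?

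We keep their price competition and allow any number of sellers, any compactly supported prior, and any test applied independently across sellers. The answers come from one observation. The winner's margin is the gap between buyers' willingness to pay (WTP) for the best and the second-best product. Doubt about the winner narrows that gap, and doubt about the runner-up widens it. A seller at rank $u$ in the WTP distribution is more likely to finish first than second exactly when $u>1-1/n$.

Our first main result is that this rank separates exact outcomes from noisy ones. For every atomless prior and every positive degree of loss aversion, an optimal test is exact on its best $1/n$ of outcomes and noisy on all the rest (Proposition 1). In expectation, one seller in the market holds an exact certificate. The result holds for a broad class of preferences with first-order risk aversion, and it can fail under smooth risk aversion.

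Our second main result identifies the noise. For rank-dependent buyers, the unique optimal test multiplies a score attached to each low rank by a random decision weight, and then matches scores with quality percentiles (Proposition 2). In a duopoly with the buyers of Shapiro and Vu, the multiplier takes two values. If $0<b<1$, the optimal test is again unique, and better noisy outcomes confound better pairs of qualities (Proposition 3).

We then give a necessary and sufficient condition for accuracy to be optimal, for every prior and every $n$, when the reference point is the mean or is that of Kőszegi and Rabin (Proposition 4). Finally, we restore fees and voluntary participation (Proposition 5).

## 2 Literature review

The closest paper is Shapiro and Vu (2025), from which we take the market model and the idea that loss aversion makes doubt about a rival valuable. Huh, Shapiro, and Ham (2023) study the same noise under monopoly. Zhang and Li (2021) study accurate disclosure to loss-averse buyers, and Bottega and De Freitas (2019) study imperfect certification with two qualities and risk-neutral buyers. These papers work with a given family of tests, whereas we optimize over all tests. Lizzeri (1999) and Ali, Haghpanah, Lin, and Siegel (2022) let the certifier design the test, for a single seller facing a risk-neutral market.

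Our problem is one of information design (Kamenica and Gentzkow, 2011), with an objective that is nonlinear in the distribution of posteriors. With risk-neutral buyers, it is equivalent to maximizing bidder surplus in a second-price auction. Bergemann, Heumann, Morris, Sorokin, and Winter (2022) show that auction revenue is maximized by pooling values above a prior-free quantile. Bergemann, Heumann, and Morris (2026) trace the frontier of revenue and bidder surplus using upper and lower censorship. We borrow their quantile formulation and the ironing of Myerson (1981) and Kleiner, Moldovanu, and Strack (2021). In that work only posterior means matter. Here WTP also depends on posterior risk, so its distribution need not be a mean-preserving contraction of the prior.

Persuasion of a single receiver with nonlinear risk preferences is studied by Anunrojwong, Iyer, and Lingenbrink (2024) and Chen (2026). Kolotilin, Corrao, and Wolitzky (2025) establish the optimality of pairwise signals for expected-utility receivers and study their order by duality. Proposition 3 follows that general strategy and uses the duality theorem of Dworczak and Kolotilin (2024). To our knowledge, the $1/n$ rule, the prior-free test, and the exact condition for accuracy are new.

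## 3 Theoretical Framework

### 3.1 Model

There are $n\ge2$ risk-neutral sellers with zero production cost and a unit mass of identical buyers with unit demand. Qualities are independent draws from a nondegenerate distribution $F$ with compact support $\mathbb V\subset[0,\infty)$. Let $\underline v=\min\mathbb V$ and $q=\Pr(v=\underline v)$. We write $Q$ for quantile functions.

A buyer with belief $\mu$ about a product obtains utility $W(\mu)$ minus its price. Let $m(\mu)$ be the mean of $\mu$. We maintain the following assumption.

**Assumption LA.** *$W$ is weakly continuous, $W(\delta_v)=v$, and $W(\mu)<m(\mu)$ if $\mu$ is not a point mass. There is $\theta\in(0,\frac12]$ such that, for all qualities $x<y$,*
$$W\left(\tfrac12\delta_x+\tfrac12\delta_y\right)\le \tfrac{x+y}{2}-\theta(y-x).$$

The last condition is first-order risk aversion (Segal and Spivak, 1990). Two specifications that satisfy the assumption receive special attention.

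*Mean-reference buyers* are those of Shapiro and Vu, following Bell (1985) and Loomes and Sugden (1986):
$$W(\mu)=m(\mu)-bL(\mu),\qquad L(\mu)=E_\mu\,(m(\mu)-v)^+,\qquad b>0. \tag{1}$$

*Rank-dependent buyers* (Yaari, 1987) have
$$W(\mu)=\int_0^1\zeta(s)Q_\mu(s)\,ds, \tag{2}$$
where $\zeta$ is continuous and strictly decreasing on $[0,1]$, with $\int_0^1\zeta=1$. We allow $\zeta$ to take negative values.

The leading case of (2) is that of *Kőszegi–Rabin buyers*, who compare quality with an independent draw $\tilde v$ from $\mu$. They have $W(\mu)=m(\mu)-bE_\mu(\tilde v-v)^+$ with $b>0$, which corresponds to $\zeta(s)=1+b(1-2s)$ (Kőszegi and Rabin, 2007; Masatlioglu and Raymond, 2016). This WTP equals (1) on two-point beliefs. By Jensen's inequality, it never exceeds (1).

A *test* maps each quality to a distribution over outcomes and is applied independently to each seller. We identify it with its distribution $\tau$ of posteriors, which averages to $F$. An outcome is *exact* if its posterior is a point mass and *noisy* otherwise, so coarse grades count as noisy. The *accurate* test has only exact outcomes. Until Section 4, all sellers are tested free of charge and outcomes are public.

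As in Shapiro and Vu, the market is covered and prices do not affect beliefs. The seller with the highest WTP serves all buyers, at a price equal to its lead over the runner-up. Let $G$ be the distribution function of $W(\mu)$ under $\tau$, and put
$$\Omega(u)=u^{n-1}(1-u),\qquad \omega(u)=-\Omega'(u)=u^{n-1}-(n-1)u^{n-2}(1-u).$$
Each seller's expected profit is
$$\Pi(\tau)=E\Big(W_1-\max_{j\ne1}W_j\Big)^+=\int\Omega(G(x))\,dx=\int_0^1\omega(u)Q_G(u)\,du. \tag{3}$$
The weight $\omega(u)$ is the probability that a seller at rank $u$ finishes first, less the probability that it finishes second.

**Definition 1.** *A test is optimal if it maximizes $\Pi$. The maximum is $\Pi^*$, and $\Pi^A$ is the profit under the accurate test.*

### 3.2 Loss-Averse Buyers: Two Types

Let $n=2$ and $\mathbb V=\{0,1\}$. Under (1), an outcome that assigns probability $p$ to high quality has WTP $w=p-bp(1-p)$. Choose $p\in(0,1)$ so that $w>0$.

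Add to the accurate test an "inconclusive" outcome with posterior $p$ and total probability $\varepsilon$. Then $G$ equals $q-\varepsilon(1-p)$ on $[0,w)$ and $q+\varepsilon p$ on $[w,1)$. By (3), profit changes by
$$\varepsilon(1-2q)\,bp(1-p)+O(\varepsilon^2).$$

The loss from blurring is of second order, while the effect of loss aversion is of first order. If $q<1/2$, a seller with an inconclusive outcome usually loses, and the discount on its product raises the rival's price. Noise then pays for every $b>0$. The two-type result of Shapiro and Vu requires $(1-q)(1+b)>1$, because their errors all fall into the existing bottom pool.

### 3.3 General Case

#### 3.3.1 Which Outcomes Are Exact

**Proposition 1.** *Suppose Assumption LA holds.*

*i) An optimal test exists. If $F$ is atomless, every optimal test has a cutoff $w^*$ with*
$$\Pr(W\ge w^*)=\frac1n$$
*such that, almost surely, an outcome is exact if and only if $W\ge w^*$.*

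*ii) Allow sellers to have different priors and different independent tests, chosen to maximize joint profit. Let $\gamma_i(w)$ be the probability that no rival of seller $i$ has WTP above $w$, less the probability that exactly one does. Almost surely, seller $i$'s outcome is exact if $\gamma_i(W_i)>0$. If its prior is atomless, the outcome is almost surely noisy if $\gamma_i(W_i)<0$.*

All proofs are in the Appendix. To see why low outcomes cannot be exact, pool two nearby low qualities. Blurring costs an amount of smaller order than the distance between them. Buyers' discount is proportional to that distance, and at low ranks the industry gains from a discount.

Smooth risk aversion does not give this conclusion. Take $n=2$, $F$ uniform on $[0,1]$, and constant absolute risk aversion $0<a\le2$. Since $(2x-1)e^{ax}$ is nondecreasing on $[0,1]$, the function $x^2-x$ is convex in the utility $-e^{-ax}$. Jensen's inequality and Lemma 1 in the Appendix then show that the accurate test is optimal.

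#### 3.3.2 Rank-Dependent Buyers

Let $r_n=(n-2)/(n-1)$, and use the convention $0^0=1$. For $r\in[r_n,1]$, replace $\omega$ by its average on $[0,r]$:
$$\omega_r(u)=\begin{cases}-r^{n-2}(1-r),&u\le r,\\ \omega(u),&u>r.\end{cases}$$
Let $U$ and $S$ be independent and uniform on $[0,1]$. Define the *score*
$$X=\begin{cases}\omega_r(U)\,\zeta(S),&\omega_r(U)<0,\\ \omega_r(U),&\omega_r(U)\ge0.\end{cases} \tag{4}$$
Let $H$ be its distribution function, which is continuous when $r<1$, and let
$$\Pi_r=\int_0^1Q_X(z)Q_F(z)\,dz.$$

For $r<1$, the test $T_r$ has three steps.

1. Convert the seller's quality into a percentile $z$, randomizing uniformly within any atom of $F$.
2. Draw $U$ from its conditional distribution given $H(X)=z$.
3. Report the grade $\max\{U,r\}$.

The test $T_1$ is uninformative.

**Proposition 2.** *With rank-dependent buyers, $T_{r_n}$ is the unique optimal test for every prior $F$, and $\Pi^*=\Pi_{r_n}$.*

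Steps 2 and 3 do not involve $F$, so the certifier needs only to rank products. The optimal test has three zones. A single failing grade has probability $(n-2)/(n-1)$. A continuum of intermediate grades has total probability $1/(n(n-1))$. The remaining $1/n$ of grades are exact. The failing grade is the pool that also arises under risk neutrality. Loss aversion adds the multiplier $\zeta(S)$, which scatters qualities across the lower grades.

**Example 1.** Let $n=2$ and take Kőszegi–Rabin buyers with $b=1$. Then $H(-2s)=(1-s+s\ln s)/2$ for $s\in(0,1]$, and $H(x)=(1+x)/2$ for $x\in[0,1]$. A percentile $z\ge1/2$ is reported truthfully. A percentile $z<1/2$ receives the grade $(1-s^R)/2$, where $1-s+s\ln s=2z$ and $R$ is uniform on $[0,1]$. If $F$ is uniform on $[0,1]$, then $\Pi^*=\frac12\int H(1-H)=19/108$, against $\Pi^A=18/108$.

#### 3.3.3 Mean-Reference Buyers

Under (1), the designer also chooses the distribution of the multiplier. Let $n=2$. Let $U$ be uniform, let $P\in[0,1]$ be a random variable that may depend on $U$, and let $S$ be uniform and independent of $(U,P)$. Put
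$$Z=1+bP-b\,\mathbf 1\{S>1-P\},\qquad Y=\begin{cases}(2U-1)Z,&U<1/2,\\ 2U-1,&U\ge1/2.\end{cases}$$

**Proposition 3.** *Let $n=2$ and let buyers be mean-reference buyers. For every prior $F$:*

*i) All optimal tests induce the same distribution of WTP, and almost all of their posteriors have at most two support points.*

*ii) $\Pi^*=\max\int_0^1Q_Y(z)Q_F(z)\,dz$, where the maximum is over conditional distributions of $P$ given $U$.*

*iii) If $b<1$, the optimal test is unique. Outside a null set, the lower and the higher quality in a noisy posterior are both nondecreasing functions of its WTP.*

A noisy outcome thus says that quality is one of two values, and $P$ is the probability of the higher one.

#### 3.3.4 Profitability Ranking

Let $\kappa_n=(n-2)^{n-2}/(n-1)^{n-1}$, so that $\kappa_2=1$.

**Proposition 4.** *Let buyers be mean-reference or Kőszegi–Rabin buyers with $b>0$.*

*i) The accurate test is optimal if and only if*
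$$q\ge\frac{n-1}{n}\qquad\text{and}\qquad\omega(q)\ge(b-1)\kappa_n. \tag{5}$$
*For $n=2$, this condition is $q\ge\max\{1,b\}/2$.*

*ii) For $n=2$, $\Pi^*\le(1+b)\Pi^A$, and no smaller factor holds for all priors.*

Accuracy can be optimal only if at least half of all products have the very lowest quality. The experimental priors of Shapiro and Vu have $q=1/51$ and $q=1/21$. For these priors, some noisy test beats accuracy at every $b>0$, although it need not be the test used in their experiment.

## 4 Certification Fees and Welfare

Now let the certifier announce a test, a testing fee $c\ge0$, and nonnegative disclosure fees that may depend on the outcome. Each seller learns its quality, decides whether to be tested, sees the outcome, and decides whether to disclose it. An untested seller and a silent one send the same message, $ND$.

We consider symmetric equilibria, in which sellers act optimally and beliefs follow Bayes' rule on the path. Off-path beliefs are unrestricted, except that a quality disclosed under the accurate test is believed. Shapiro and Vu use a testing fee alone.

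**Proposition 5.** *Suppose Assumption LA holds.*

*i) The certifier's highest equilibrium revenue, over all tests and fees, is $n\Pi^*$. In every equilibrium that attains it, sellers' messages form an optimal test.*

*ii) With a testing fee $c>0$ alone, the supremum of a seller's expected net profit over tests and equilibria tends to $\Pi^*$ as $c\to0$. Under the accurate test, its limit superior is at most $\Pi^A$.*

*iii) With rank-dependent buyers and a flat disclosure fee $d>0$ alone, the highest expected net profit over tests and equilibria is*
$$\max_{r\in[r_n,1]}\{\Pi_r-d(1-r)\}.$$
*It is attained by $T_r$ for any maximizer $r$, with the failing grade withheld.*

By part i), our characterizations also apply to a monopoly certifier. By part ii), whenever $\Pi^*>\Pi^A$ and the testing fee is small, some equilibrium with a noisy test beats every equilibrium with the accurate test.

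Noise requires a common standard. A seller with WTP $w$ expects to earn $\pi(w)=E(w-\max_{j\neq 1}W_j)^+$, which is convex and nondecreasing. Hence $\pi(W(\mu))\le\int\pi\,d\mu$. Before learning its quality, each seller would weakly prefer to be tested accurately itself.

Buyers pay for the standard. Total surplus before fees is $E\max_iW_i$, which is at most $E\max_iv_i$ by Jensen's inequality. Relative to the accurate test, buyers therefore lose at least as much as the industry gains.

## 5 Conclusion

An industry facing loss-averse buyers wants its likely winners verified and its likely runners-up left in doubt. For atomless priors, this fixes the share of exact certificates at $1/n$. For rank-dependent buyers, it yields one optimal percentile test for all priors. A practical implication is that auditing only top grades cannot detect the distortion, since those grades are accurate.

Some questions remain open. For mean-reference buyers, we have no closed form for general priors, and we prove uniqueness only for $n=2$ and $b<1$. We treat a flat testing fee only in the limit of small fees. Tests that are correlated across sellers, and buyers who differ in loss aversion, are outside our analysis.

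## APPENDIX

## A Proofs

We use two known results.

**Rearrangement** (Hardy–Littlewood, Hoeffding). For bounded random variables $X$ and $v$, $E[Xv]\le\int_0^1Q_XQ_v$, with equality under the comonotone coupling. If $X$ has a continuous distribution function $H$, equality holds only if $v=Q_v(H(X))$ almost surely.

**Duality** (Dworczak and Kolotilin, 2024). Let $F$ have compact support $\mathbb V$, and let $\Phi$ be a function of beliefs on $\mathbb V$ that is Lipschitz in the Kantorovich–Rubinstein metric. Then there is a continuous $\varphi:\mathbb V\to\mathbb R$ such that $\Phi(\mu)\le\int\varphi\,d\mu$ for all $\mu$, and $\int\varphi\,dF=\max_\tau\int\Phi\,d\tau$.

We also use the following *rank representation* of a test. Draw $\mu$ from $\tau$. By breaking ties at random, construct a uniform $U$ with $W(\mu)=Q_G(U)$. Let $S$ be uniform and independent of $(\mu,U)$, and set $v=Q_\mu(S)$. Then $v$ has distribution $F$, and its conditional distribution given $(\mu,U)$ is $\mu$.

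### Proof of Proposition 1

The set of tests is weakly compact and $\Pi$ is continuous, so an optimal test exists. The rest follows from two lemmas.

**Lemma 1.** *Let $\tau$ induce $G$, and put $V(w)=\int_0^w\omega(G(x))\,dx$. If $\tau$ is optimal, it maximizes $\int V(W(\mu))\,d\tilde\tau(\mu)$ over all tests $\tilde\tau$. For $n=2$, the converse holds and all optimal tests induce the same $G$.*

*Proof.* Let $\tilde\tau$ induce $\tilde G$. By (3) and integration by parts, the derivative of $\Pi((1-\varepsilon)\tau+\varepsilon\tilde\tau)$ at $\varepsilon=0$ is
$$\int\omega(G)(G-\tilde G)\,dx=\int V\,d\tilde G-\int V\,dG.$$
At an optimum this is nonpositive. For $n=2$, $\Omega$ is quadratic, so
$$\Pi(\tilde\tau)-\Pi(\tau)=\int V\,d(\tilde G-G)-\int(\tilde G-G)^2dx.$$
Both remaining claims follow. ∎

**Lemma 2.** *Let $\gamma$ be bounded, with at most countably many discontinuities. Suppose $\gamma\le0$ on $(-\infty,w^*)$, and $\gamma$ is positive and nondecreasing on $(w^*,\infty)$. Let $V(w)=\int_0^w\gamma$, and let $\tau$ maximize $\int V(W(\mu))\,d\tau$. Then, almost surely:*

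*a) outcomes with $W\ge w^*$ are exact;*

*b) if $F$ is atomless, outcomes with $W<w^*$ and $\gamma(W)<0$ are noisy.*

*Proof.* a) The function $x\mapsto V(\max\{x,w^*\})$ is convex and lies below $V$. If $\mu$ is noisy and $W(\mu)\ge w^*$, then $m(\mu)>W(\mu)\ge w^*$. Jensen's inequality gives
$$\int V\,d\mu\ge V(m(\mu))>V(W(\mu)).$$
If such outcomes had positive probability, revealing quality after them would be a strict improvement.

b) Let $\nu$ be the measure of qualities revealed by exact outcomes with $W<w^*$ and $\gamma(W)<0$, and suppose $\nu\ne0$. Since $\nu\le F$, it is atomless. Its support therefore contains a continuity point $x_0<w^*$ of $\gamma$ with $\eta:=-\gamma(x_0)>0$. Choose an open interval $I\subset(-\infty,w^*)$ around $x_0$ on which $|\gamma+\eta|\le\eta\theta$.

For qualities $x<y$ in $I$, let $z=\frac{x+y}2-\theta(y-x)\in[x,y]$. Because $V$ is nonincreasing below $w^*$, we have $V(W(\frac12\delta_x+\frac12\delta_y))\ge V(z)$. Moreover,
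$$V(z)-\frac{V(x)+V(y)}2\ge\frac{\eta(y-x)}2\Big[(1-\theta)\big(\tfrac12+\theta\big)-(1+\theta)\big(\tfrac12-\theta\big)\Big]=\frac{\eta\theta(y-x)}2>0.$$
Replace the exact outcomes counted by $\nu$ on $I$ with posteriors $\frac12\delta_x+\frac12\delta_y$, where $x$ and $y$ are independent draws from $\nu$ conditioned on $I$. The average posterior is unchanged, and $x\ne y$ almost surely. The objective strictly increases, a contradiction. ∎

*Part i).* Let $u^*=1-1/n$. The function $\omega$ is negative on $(0,u^*)$, and positive and increasing on $(u^*,1]$. By Lemma 1, Lemma 2 applies with $\gamma=\omega\circ G$ and $w^*=\inf\{x:G(x)>u^*\}$.

Let $F$ be atomless. Outcomes with $W=w^*$ are exact, so they have probability zero. Hence $G$ is continuous at $w^*$ and $G(w^*)=u^*$, which gives $\Pr(W\ge w^*)=1/n$.

It remains to exclude exact outcomes with $W<w^*$ and $\gamma(W)=0$. These have $G(W)\in\{0,u^*\}$. On a level set of $G$, the measure $dG$ is concentrated on at most one point. An exact outcome at any given point has probability zero.

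*Part ii).* As a function of $W_i$, joint profit has right derivative $1$ if no rival's WTP exceeds $W_i$, $-1$ if exactly one does, and $0$ otherwise. Given the other tests, seller $i$'s test therefore maximizes the objective of Lemma 2 with $\gamma=\gamma_i$.

Let $G_j$ be rival $j$'s WTP distribution. If $\gamma_i(w)>0$, then every $G_j(w)$ is positive and
$$\gamma_i(w)=\prod_{j\ne i}G_j(w)\cdot\Big(1-\sum_{j\ne i}\frac{1-G_j(w)}{G_j(w)}\Big).$$
Both factors are positive and nondecreasing from $w$ onward. Thus Lemma 2 applies with $w^*=\inf\{w:\gamma_i(w)>0\}$. Right continuity gives $\gamma_i(w^*)\ge0$, and the claim follows. ∎

### Proof of Proposition 2

The proposition is the case $r=r_n$ of the next lemma.

**Lemma 3.** *Let buyers be rank-dependent and let $r\in[r_n,1]$.*

*a) If $r=r_n$, or if $G$ takes no value in $(0,r)$, then $\Pi(\tau)\le\Pi_r$. For $r<1$, equality implies $\tau=T_r$.*

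*b) Under $T_r$, WTP is nondecreasing in the grade and profit equals $\Pi_r$.*

*Proof.* The case $r=1$ is trivial, so let $r<1$. The function $\omega$ increases on $[(n-2)/n,1]$, and $\omega(r)\ge-r^{n-2}(1-r)$ for $r\ge r_n$. Hence $\omega_r$ is nondecreasing. Put $\psi=Q_F\circ H$, which is also nondecreasing.

a) Let $\Omega_r(u)=\int_u^1\omega_r$. It equals $\Omega(u)$ for $u\ge r$ and $u\,r^{n-2}(1-r)$ for $u\le r$. Since $r_n$ maximizes $u^{n-2}(1-u)$, either hypothesis gives $\Omega(G)\le\Omega_r(G)$.

Use the rank representation, and define $X$ from $(U,S)$ by (4). Then
$$\Pi(\tau)\le\int\Omega_r(G)\,dx=E[\omega_r(U)W(\mu)]\le E[Xv]\le\Pi_r. \tag{6}$$
The middle inequality uses $W(\mu)=E[\zeta(S)v\mid\mu,U]$ when $\omega_r(U)<0$, and $W(\mu)\le E[v\mid\mu,U]$ otherwise. The last inequality is rearrangement.

Equality in (6) forces $v=\psi(X)$ almost surely. Since $S$ is independent of $(\mu,U)$, the posterior $\mu$ is then the conditional distribution of $\psi(X)$ given $U$. That distribution is the same for all $U\le r$, so it is the posterior generated by $T_r$.

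b) Under $T_r$, quality is $\psi(X)$. Let $\mu_u$ be the posterior when $U=u$, and write $k=\omega_r(u)$. If $k\ge0$, then $\mu_u$ is the point mass at $\psi(k)$. If $k<0$, then $s\mapsto\psi(k\zeta(s))$ is nondecreasing, so it equals $Q_{\mu_u}$ almost everywhere and
$$W(\mu_u)=\int_0^1\zeta(s)\,\psi(k\zeta(s))\,ds.$$

For each real $\lambda$, of either sign, $k\mapsto\lambda\psi(k\lambda)$ is nondecreasing. The integral is therefore nondecreasing in $k$, and at $k=0$ it equals $\psi(0)$. Thus $W(\mu_u)$ is nondecreasing in $u$, so it equals $Q_G(u)$ almost everywhere. It is constant on $[0,r]$, where $\omega$ and $\omega_r$ have the same integral. By (3),
$$\Pi(T_r)=\int_0^1\omega_r(u)W(\mu_u)\,du=E[X\psi(X)]=\Pi_r.\qquad∎$$

### Proof of Proposition 3

*Part i).* Lemma 1 gives the uniqueness of $G$. Consider a noisy $\mu$ with mean $m$. For $x<m<y$, let $\nu_{x,y}$ be the distribution on $\{x,y\}$ with mean $m$. Since $E_\mu(v-m)^+=L(\mu)$,
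$$\mu=\mu(\{m\})\,\delta_m+\iint_{x<m<y}\frac{y-x}{L(\mu)}\,\nu_{x,y}\;\mu(dx)\mu(dy).$$
On beliefs with a fixed mean, $W$ is linear. The WTPs of these pieces therefore average to $W(\mu)$. Furthermore,
$$W(\nu_{x,y})=m-b\Big(\frac1{m-x}+\frac1{y-m}\Big)^{-1}$$
is below $m$ and strictly monotone in each of $x$ and $y$. If $\mu$ has three or more support points, the WTP of the pieces is not almost surely constant.

Suppose such posteriors have positive probability. Splitting them replaces $G$ by a mean-preserving spread $\tilde G\ne G$. This weakly raises $\int_z^1Q_G$ for every $z$, and strictly raises it on an interval of $z$. By (3),
$$\Pi=2\int_0^1\!\int_z^1Q_G(u)\,du\,dz-\int_0^1Q_G(u)\,du,$$
so profit strictly rises. The test was not optimal.

*Part ii).* Take the rank representation of an optimal test. Let $P$ be the probability of the higher support point of $\mu$, with $P=0$ if $\mu$ is exact. For $\mu=(1-p)\delta_x+p\delta_y$ with $x\le y$,
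$$W(\mu)=(1-p)(1+bp)\,x+p(1+bp-b)\,y. \tag{7}$$
Hence $W(\mu)=E[Zv\mid\mu,U]$. As in (6), $\Pi^*\le E[Yv]\le\int Q_YQ_F$.

Conversely, take any $(U,P)$ and couple $v\sim F$ comonotonically with $Y$. Consider the test that reports $(U,P)$, and also reports $v$ when $U\ge1/2$. For $U<1/2$, its posterior $\mu$ satisfies
$$E[Zv\mid U,P]=m(\mu)-bE\big[(v-m(\mu))\mathbf 1\{S>1-P\}\mid U,P\big]\ge W(\mu).$$
By (3) and rearrangement, this test earns at least $E[(2U-1)W(\mu)]\ge E[Yv]=\int Q_YQ_F$.

*Part iii).* Let $0<b<1$. The proof has four steps.

**Step 1: a common support.** The function $V$ of Lemma 1 is convex, Lipschitz, and the same for all optimal tests. The functional $W$ is Lipschitz in the Kantorovich–Rubinstein metric. Apply duality to $V\circ W$ to obtain $\varphi$. Every optimal test is concentrated on the closed set
$$\Gamma=\Big\{\mu:V(W(\mu))=\int\varphi\,d\mu\Big\}.$$

For $\mu\in\Gamma$, put $t=1-2G(W(\mu)-)$. Then $-t$ is a subgradient of $V$ at $W(\mu)$. For every belief $\nu$,
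$$J_t(\nu):=-tW(\nu)-\int\varphi\,d\nu\le-tW(\nu)-V(W(\nu))\le J_t(\mu).$$
So $\mu$ maximizes $J_t$.

By Lemma 2a), almost every noisy outcome has $W<w^*=\inf\{x:G(x)>1/2\}$. The set $\{w<w^*:G(w-)=1/2\}$ is $dG$-null, so almost every noisy outcome has $t>0$. Let $\Gamma^*$ consist of the point masses in $\Gamma$ and the two-point members of $\Gamma$ with $t>0$. By part i), every optimal test is concentrated on the Borel set $\Gamma^*$.

**Step 2: conditions for one pair.** Define the convex function $\Psi(\xi)=\max_{v\in\mathbb V}\{\xi v-\varphi(v)\}$. For $t>0$ and $p\in[0,1]$, put
$$\ell=-t(1+bp),\qquad h=\ell+bt,\qquad K_t(p)=(1-p)\Psi(\ell)+p\Psi(h).$$
By (7), $J_t((1-p)\delta_x+p\delta_y)\le K_t(p)$ for $x\le y$. Equality holds when $x$ and $y$ attain $\Psi(\ell)$ and $\Psi(h)$. Such maximizers satisfy $x\le y$ because $\ell<h$.

Now let $\mu=(1-p)\delta_x+p\delta_y\in\Gamma^*$ be noisy, with $x<y$. Since $\mu$ maximizes $J_t$, the weight $p\in(0,1)$ maximizes $K_t$, and $x\in\partial\Psi(\ell)$ and $y\in\partial\Psi(h)$. A kink of $\Psi$ at $\ell$ or $h$ would make the derivative of $K_t$ jump upward at $p$, which is impossible at an interior maximum. Therefore $x=\Psi'(\ell)$ and $y=\Psi'(h)$. Writing $m=m(\mu)$, the condition $K_t'(p)=0$ gives
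$$\Psi(h)-\Psi(\ell)=bt\,m,\qquad K_t(p)=\Psi(\ell)+bt\,pm. \tag{8}$$

Since $(1-p)\ell+ph=-t$ and $\Psi$ is not affine on $[\ell,h]$, we have $K_t(p)>\Psi(-t)\ge J_t(\delta_v)$ for all $v$. Thus no point mass in $\Gamma$ has the same WTP as $\mu$.

**Step 3: comparing two pairs.** Let $\tilde\mu\in\Gamma^*$ also be noisy, with $W(\tilde\mu)\le W(\mu)$, and mark its variables with tildes. Then $\tilde t\ge t$. We claim that $\tilde h\le h$. Suppose instead that $\tilde h>h$.

*Case $\tilde t=t$.* Here $\tilde\ell-\ell=bt(p-\tilde p)>0$. The function $\xi\mapsto\Psi(\xi+bt)-\Psi(\xi)$ is nondecreasing and has derivative $y-x>0$ at $\ell$. So (8) gives $\tilde m>m$.

Since $K_t(p)=K_t(\tilde p)$, (8) and convexity give
$$pm-\tilde p\tilde m=\frac{\Psi(\tilde\ell)-\Psi(\ell)}{bt}\le(p-\tilde p)\tilde x.$$
Using $L(\mu)=(1-p)(m-x)$ and $x\le\tilde x$, we obtain
$$m-L(\mu)=pm+(1-p)x\le\tilde p\tilde m+(1-\tilde p)\tilde x=\tilde m-L(\tilde\mu).$$
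But $W=(1-b)m+b(m-L)$ and $b<1$. Hence $W(\tilde\mu)>W(\mu)$, a contradiction.

*Case $\tilde t>t$.* Write $bs\,K_s(p)$ as a function of $s$ and the upper endpoint $e=-s(1+bp-b)$:
$$N(s,e)=(e+s)\Psi(e-bs)-\big(e+(1-b)s\big)\Psi(e),\qquad -s\le e\le-(1-b)s.$$
The rectangle $[t,\tilde t]\times[h,\tilde h]$ lies in this domain, because $h\ge-t$ and $\tilde h\le-(1-b)\tilde t$. Optimality of $p$ and $\tilde p$ gives
$$N(\tilde t,\tilde h)-N(\tilde t,h)-N(t,\tilde h)+N(t,h)\ge0. \tag{9}$$

For smooth convex $\Psi$,
$$\partial_s\partial_eN=-(1-b)\big[\Psi'(e)-\Psi'(e-bs)\big]-b(e+s)\Psi''(e-bs),$$
and the last term is nonpositive. Integrating over the rectangle, and mollifying $\Psi$ if it is not smooth, bounds the left side of (9) above by
$$-(1-b)\int_t^{\tilde t}\!\int_h^{\tilde h}\big[\Psi'(e)-\Psi'(e-bs)\big]\,de\,ds.$$
The integrand is defined almost everywhere and is nonnegative. It tends to $y-x>0$ as $(s,e)\to(t,h)$, because $\Psi$ is differentiable at $h$ and $\ell$. The bound is strictly negative, which contradicts (9).

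Thus $\tilde h\le h$, and so $\tilde\ell=\tilde h-b\tilde t\le\ell$. It follows that $\tilde x\le x$ and $\tilde y\le y$.

**Step 4: uniqueness.** By Step 3, two noisy members of $\Gamma^*$ with equal WTP have the same support. They also have the same weights, since $W=x+((1-b)p+bp^2)(y-x)$ is strictly increasing in $p$. Together with Step 2, this shows that $W$ is injective on $\Gamma^*$. An injective Borel map on a standard Borel space has a Borel inverse on its image. The unique $G$ therefore determines $\tau$. ∎

### Proof of Proposition 4

*Part i), sufficiency.* Take $r=r_n$ and $\zeta(s)=1+b(1-2s)$. The bound (6) also holds for mean-reference buyers, since their WTP lies between the Kőszegi–Rabin WTP and the mean.

Assume (5). We have $\omega_r\ge-\kappa_n$ and $\zeta\ge1-b$. Hence $X\le\kappa_n(b-1)^+\le\omega(q)$ whenever $\omega_r(U)<0$. It follows that $X\le\omega(q)$ for $U\le q$, while $X=\omega(U)$ for $U>q$. Thus $Q_X=\omega$ on $(q,1)$. Since $EX=\int_0^1\omega=0$ and $Q_F=\underline v$ on $(0,q]$,
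$$\Pi^*\le\int_0^1Q_X\,(Q_F-\underline v)=\int_q^1\omega\,(Q_F-\underline v)=\Pi^A.$$

*Part i), necessity.* First suppose $q<1-1/n$. Then some $x\in\mathbb V$ has $0<F(x)<1-1/n$, so $\omega(F(x))<0$. Fix $p\in(0,1)$ with $b(1-p)<1$. Let $y=Q_F(F(x)+\eta)>x$ for small $\eta>0$, so that $F$ varies by at most $\eta$ on $[x,y)$.

Under both specifications, $\mu=(1-p)\delta_x+p\delta_y$ has $W(\mu)=m(\mu)-bp(1-p)(y-x)\in(x,y)$. Let $V$ be the function of Lemma 1 for $G=F$. For small $\eta$,
$$V(W(\mu))-\int V\,d\mu=(y-x)\big[-\omega(F(x))\,bp(1-p)+O(\eta)\big]>0.$$
The inequality persists for pairs near $(x,y)$, and neighborhoods of $x$ and $y$ have positive prior probability. Pooling a small mass of such pairs shows that the accurate test violates Lemma 1.

Next suppose $q\ge1-1/n$ and $\omega(q)<(b-1)\kappa_n$, so that $b>1$. Since $\kappa_n=\sup_{0<\rho<q}\Omega(\rho)/\rho$, we can choose $\rho\in(0,q)$ and $\tilde q\in(q,1)$ with
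$$\omega(\tilde q)<(b-1)\Omega(\rho)/\rho.$$
Let $y=Q_F(\tilde q)$, let $\nu$ be $F$ conditioned on $(\underline v,y]$, and let $\Delta=m(\nu)-\underline v>0$.

Pool mass $\rho$ of $\underline v$ with mass $\varepsilon$ of $\nu$, and reveal everything else. The pool has mean $m=\underline v+\varepsilon\Delta/(\rho+\varepsilon)$ and expected loss at least $\frac{\rho}{\rho+\varepsilon}(m-\underline v)$. Under both specifications, its WTP $w$ therefore satisfies
$$\underline v-w\ge(b-1)\varepsilon\Delta/\rho+o(\varepsilon).$$
The new $G$ equals $\rho+\varepsilon$ on $[w,\underline v)$, and $G(x)=F(x)+\varepsilon\nu((x,\infty))$ for $x\ge\underline v$. Since $q\le F\le\tilde q$ on $[\underline v,y)$, (3) gives
$$\Pi-\Pi^A\ge\varepsilon\Delta\Big[(b-1)\frac{\Omega(\rho)}\rho-\omega(\tilde q)\Big]+o(\varepsilon),$$
which is positive for small $\varepsilon$.

*Part ii).* Let $m_i$ be seller $i$'s posterior mean. Then $(W_1-W_2)^+\le(m_1-m_2)^++(m_2-W_2)$. The first term has expectation at most $\Pi^A$, by Jensen's inequality. Under both specifications,
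$$m(\mu)-W(\mu)\le bE_\mu(\tilde v-v)^+=b\int\Omega\big(\mu([0,x])\big)\,dx.$$
Since $\Omega$ is concave for $n=2$, the second term has expectation at most $b\Pi^A$.

For sharpness, take $\mathbb V=\{0,1\}$. Pool all low types with enough high types to reach total mass $\sqrt q$, and reveal the rest. Profit is $q(1-\sqrt q)(1+b(1-\sqrt q))$, while $\Pi^A=q(1-q)$. The ratio tends to $1+b$ as $q\to0$. ∎

### Proof of Proposition 5

In any symmetric equilibrium, the map from quality to public message is a test. Profit before fees is therefore at most $\Pi^*$. In the equilibria constructed below, an off-path $ND$ is met with a belief that minimizes $W$, so it earns zero.

*Part i).* A seller can secure a nonnegative payoff by staying untested. The certifier's revenue is thus at most the sellers' joint profit before fees. This gives the bound $n\Pi^*$ and shows that attaining it requires an optimal test.

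To attain it, offer an optimal test with $c=0$, and charge $\pi(W(\mu))$ for disclosing the outcome $\mu$. Every choice then gives a seller zero, so universal testing and disclosure is an equilibrium.

*Part ii).* Start from an optimal test. With probability $\varepsilon$, replace the outcome by an independent draw from its unconditional distribution. The resulting test $\tau_\varepsilon$ has posteriors $(1-\varepsilon)\mu+\varepsilon F$, so $\Pi(\tau_\varepsilon)\to\Pi^*>0$ as $\varepsilon\to0$.

Every type expects at least $\varepsilon\Pi(\tau_\varepsilon)$ from this test. For $c\le\varepsilon\Pi(\tau_\varepsilon)$, universal testing and disclosure is an equilibrium with net profit $\Pi(\tau_\varepsilon)-c$. This proves the first claim.

Now take an equilibrium under the accurate test. Let $\rho$ be the probability of $ND$ and $w_0$ its WTP. If $\rho\in\{0,1\}$, profit is at most $\Pi^A$, so let $0<\rho<1$. A disclosing type has $\pi(v)-c\ge\pi(w_0)$. All disclosed qualities therefore exceed $w_0$, and $\pi(w_0)=0$.

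A silent type must have $\rho^{n-1}(v-w_0)\le\pi(v)\le c$. Let $M$ be a uniform bound on $|v-W|$. Then
$$E(v-W)^+\le\rho\min\{M,c\rho^{1-n}\}\le M^{(n-2)/(n-1)}c^{1/(n-1)}.$$
Only disclosing sellers earn a profit, and for them $W=v$. Profit is thus at most $\Pi^A+(n-1)E(v-W)^+$, which tends to $\Pi^A$ as $c\to0$.

*Part iii).* In any equilibrium, disclosed outcomes have strictly higher WTP than $ND$. If $ND$ has probability $\rho$, then $G$ takes no value in $(0,\rho)$. Lemma 3 with $r=\max\{\rho,r_n\}$ bounds net profit by $\Pi_r-d(1-r)$.

The function $r\mapsto\Pi_r$ is continuous, so a maximizer $r$ exists. If $r=1$, no disclosure is an equilibrium of $T_1$ and attains the bound. Let $r<1$, and compute $\pi$ under $T_r$. Withholding only the failing grade is an equilibrium, and attains the bound, provided that $\pi(W(\mu_u))\ge d$ for all $u>r$.

Suppose this fails. By monotonicity, it fails on an interval $(r,\tilde r]$ with $\tilde r<1$. Merge all grades up to $\tilde r$. The functional (2) is convex in $\mu$, because
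$$W(\mu)=\int_0^\infty g\big(\mu((x,\infty))\big)\,dx,\qquad\text{where } g(p)=\int_{1-p}^1\zeta\ \text{ is convex}.$$
The merged grade's WTP is therefore at most the average WTP of its components. In particular, it is the lowest WTP of the new test.

Each higher grade earns at least as much as before. If all rivals are in the merged grade, the expected WTP of the best rival has weakly fallen. Otherwise the best rival's WTP is unchanged. Applying Lemma 3a) to the new test,
$$\Pi_{\tilde r}-d(1-\tilde r)\ge\int_{\tilde r}^1\big[\pi(W(\mu_u))-d\big]\,du>\int_r^1\big[\pi(W(\mu_u))-d\big]\,du=\Pi_r-d(1-r).$$
This contradicts the choice of $r$. ∎
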